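# Separable Dynamic Systems Are Universal for Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic Bayesian network is separable if, at each step, every variable listens to one randomly chosen parent. The marginals of such a network can be predicted exactly, and it has been hoped that they can also be monitored accurately. This paper shows that separable networks can simulate general ones. Consider any network with a bounded number of parents per variable that forgets its past at an exponential rate. Over a given horizon, it is simulated by a separable network of polynomial size with at most two parents and two children per variable. The simulation reproduces both the distribution of the observations and the entire belief state. If sensors may be read adaptively, no forgetting is needed and the overhead is polylogarithmic. As a consequence, separable networks can be monitored in polynomial time on typical observations if and only if Boolean functions of locality four can be inverted on random inputs. Under the sparse noisy parity assumption, monitoring is hard even for the noisy voter model with bounded degree and a sensor on every variable.

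## 1 Introduction

Tracking a large stochastic system from partial observations requires structure that inference can use. A sparse dynamic Bayesian network (DBN) does not supply it by itself, because its variables become dependent over time. The algorithm of Boyen and Koller (BK) [1998] discards this dependence at each step and keeps only the marginals of small factors. Which property of a model makes this, or any other efficient method, accurate?

One candidate is separability [Pfeffer, 2001], which also defines the Influence Model [Asavathiratham, 2000]. Here each transition distribution is a mixture of distributions with one parent each. The marginals then obey a closed linear recursion, however strongly the variables are coupled, so prediction is easy. Observations destroy the recursion, but there has been reason to think that the damage is small. Pfeffer [2006] found small monitoring errors in experiments and proved an error bound for two binary variables. He attributed the success to the fact that separable models incur error only when conditioning on observations. Asavathiratham [2006] asked how general DBNs can be approximated by separable ones, and suggested that separable DBNs should admit cheaper inference.

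Existing theory does not decide the matter. Rebeschini and van Handel [2015a] prove dimension-free bounds for a factored filter, but they need interactions that are weak relative to the degree of the network. Classical hardness proofs for inference [Dagum and Luby, 1993] condition on evidence that may be exponentially unlikely. The guarantees of BK and Pfeffer are averages over observations generated by the model, and such proofs say nothing about them.

This paper settles the question in that average sense. Our main result is that separable systems are *universal*. A rapidly forgetting DBN with arbitrary local interactions can be compiled into a separable DBN whose observations encode the original observations, with the right distribution. The belief state of the new system contains the original one, up to known changes of sign. Every DBN can be compiled in this way if the observer may choose which sensors to read. These results are unconditional.

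We then determine the complexity of monitoring separable systems. It is equivalent to inverting functions in which each output bit depends on four input bits, so an efficient method would factor integers. Finally, we show that under a standard assumption, hardness persists when every variable is noisy and every variable is observed.

The main new ingredient is a pair of separable layers whose output reveals a chosen function of several variables and nothing else about them. The closest work we know concerns additive randomized encodings, in which one sees a sum of messages that each depend on one input. Halevi *et al.* [2023] characterized the two-party Boolean functions that have such encodings with no leakage. Bitansky *et al.* [2025] constructed encodings with small leakage for all functions, which may give another route to an approximate form of our Lemma 3.4. Our construction is different and has no leakage. We combine it with the randomized encodings of Ishai and Kushilevitz [2002] and Applebaum *et al.* [2006]. That parity observations can give a memoryless signal a complicated filter is known; see Rebeschini and van Handel [2015b].

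## 2 Preliminaries

All variables take values $\pm1$, and vectors are multiplied coordinatewise. A *system* has a state vector $X^t$, a known initial state $x^0$, and an observation vector $Y^t$ for $t\ge1$. We write $n$ for the total number of variables in a time slice. State variables are conditionally independent given their parents in $X^{t-1}$. Observed variables are conditionally independent given their parents in $X^t$. The conditional probability distributions (CPDs) are rational and do not depend on $t$. The *belief state* is the law of $X^t$ given $Y^{1:t}$. Distances between distributions are in total variation.

**Definition 2.1:** A system is *separable* if each observed variable has one parent and each transition CPD is given in the form
$$P(X_i^t\mid X^{t-1})=\sum_j\gamma_{ij}P_{ij}(X_i^t\mid X_j^{t-1}),\qquad \gamma_{ij}\ge0,\quad\sum_j\gamma_{ij}=1 .$$
A CPD is *elementary* if it makes a fair choice between two values, each of which is a constant, a parent, or a negated parent. A system is *elementary* if its transition CPDs are elementary, each state variable has at most two children in the next slice, and each observation is a copy of a state variable. ▮

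Elementary systems are separable, and so are $\alpha$-separable in the sense of [Pfeffer, 2006] for every $\alpha$. Fair coins, constants and copies are all elementary CPDs.

Any system can be driven by independent *seeds* that are uniform on $[0,1)$, one for each variable and time. A variable is $+1$ when its seed is less than the relevant entry of its CPD. For $1\le L<t$, let $X^{t,L}$ be the state at time $t$ obtained from the same seeds after resetting the state at time $t-L$ to $x^0$. For $L\ge t$, let $X^{t,L}=X^t$.

**Definition 2.2:** Let $0<\rho<1$. A system is *$(k,\rho)$-forgetful* if every variable has at most $k$ parents and $P(X^{t,L}\ne X^t)\le n\rho^L$ for all $t,L\ge1$. ▮

For example, let $a_{ij}$ be the largest change in $P(X_i^t=1\mid X^{t-1})$ caused by flipping $X_j^{t-1}$. Suppose Dobrushin's condition $\sum_ja_{ij}\le\rho$ holds for all $i$. Then the largest probability that two runs with the same seeds disagree at a given variable shrinks by a factor $\rho$ at each step, which gives the required bound.

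An algorithm *monitors a system at time $T$ with error $\delta$* if, for each $i$, it computes from $Y^{1:T}$ a number $\hat p\in[0,1]$ with
$$E\,\bigl|\hat p-P(X_i^T=1\mid Y^{1:T})\bigr|\le\delta .$$
The expectation is over the system's own observations and the algorithm's coins. A class of systems is *tractable* if a single algorithm achieves this for all its members, in time polynomial in the description of the system, $T$ and $1/\delta$. The algorithm may store all the observations.

**Definition 2.3:** Let $\mathcal D$ have states $X^t$ and observations $Y^t$, and let $\mathcal E$ have observations $Z^t$. We say that $\mathcal E$ *$\delta$-simulates $\mathcal D$ up to time $T$, with delay $\tau$*, if there are a vector $B$ of state variables of $\mathcal E$ and two polynomial-time algorithms with the following properties.

1. A randomized *encoder* reads $Y^1,Y^2,\dots$ and writes a sequence $\tilde Z^1,\tilde Z^2,\dots$. It writes $\tilde Z^{1:t+\tau}$ before reading $Y^{t+1}$.
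2. A deterministic *decoder* computes vectors $\hat Y^t$ and $C^t$ from $Z^{1:t+\tau}$.
3. The laws of the following triples are within $\delta$:
$$\bigl(X^{1:T},\,Y^{1:T},\,\tilde Z^{1:T+\tau}\bigr)\quad\text{and}\quad\bigl((C^tB^{t+\tau})_{t\le T},\,\hat Y^{1:T},\,Z^{1:T+\tau}\bigr).\quad ▮$$

Thus $B$ holds the state of $\mathcal D$, up to signs that the observer knows.

**Proposition 2.4:** *In this situation, for every $t\le T$, the law of $C^tB^{t+\tau}$ given $Z^{1:t+\tau}$ is at expected distance at most $2\delta$ from the belief state of $\mathcal D$ given $\hat Y^{1:t}$. An algorithm that monitors $\mathcal E$ at time $t+\tau$ with error $\eta$ yields one that monitors $\mathcal D$ at time $t$ with error $\eta+3\delta$.*

**Proof:** Suppose two joint laws $P(a,o)$ and $Q(a,o)$ are within $\delta$. Then $Q(o)P(a\mid o)$ is within $\delta$ of $P$, and hence within $2\delta$ of $Q$. This says that $P(\cdot\mid o)$ and $Q(\cdot\mid o)$ are at expected distance at most $2\delta$ under $Q$. (Conditional laws on null events may be chosen arbitrarily.)

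Apply this to the two triples, keeping only the state at time $t$ and the two observation sequences up to times $t$ and $t+\tau$. In the first triple, $\tilde Z^{1:t+\tau}$ is independent of $X^t$ given $Y^{1:t}$. In the second, $\hat Y^{1:t}$ is a function of $Z^{1:t+\tau}$. The first claim follows.

To monitor $\mathcal D$, encode its observations, monitor $B_i$, and correct the sign using $C_i^t$. The expected error is at most $\eta+2\delta$ under the second law, and so at most $\eta+3\delta$ under the first. ▮

## 3 Separable sensors

No variable in a separable system ever combines the values of two parents. It may therefore seem that one cannot learn how two variables are related without learning something about each of them. This is false.

**Example 3.1:** Let $W_1$ and $W_2$ be independent fair choices between $U$ and $V$. One step later, let $Z_1$ and $Z_2$ be independent fair choices between $W_1$ and $-W_2$. Given $U=u$ and $V=v$, both $Z_1$ and $Z_2$ have mean zero, and
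$$E[Z_1Z_2]=E\Bigl[\Bigl(\frac{W_1-W_2}{2}\Bigr)^2\Bigr]=P(W_1\ne W_2)=\frac{1-uv}{4}.$$
So the law of $(Z_1,Z_2)$ depends on the product $uv$ and on nothing else.

Now let $U$ and $V$ be fresh coins at every step. Observe $U$, together with the outputs of $R$ independent copies of this construction. Let $V'$ copy $V$, and let $V''$ copy $V'$. At every time $t\ge3$, the observations determine $V''$ with probability tending to one as $R$ grows.

Run BK with one factor per variable. None of $V,V',V''$ is observed or shares a parent with an observed state variable. Under a product belief, each is therefore independent of the current observations, and BK assigns $V''$ probability exactly $1/2$. Its error tends to $1/2$. Since the system is separable, this error is entirely of the kind that Pfeffer [2006] calls Type B. ▮

The example extends from products to arbitrary functions. An *elementary network* is a layered network with its inputs in layer 0 and its outputs in the last layer. Every variable other than an input has an elementary CPD with parents in the preceding layer, and every variable has at most two children.

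**Definition 3.2:** An *exact sensor with error $\eta$* for a function $f$ with values $\pm1$ is an elementary network with the following properties.

1. On input $u$, its output has a law $Q_{f(u)}$ that depends only on $f(u)$.
2. The laws $Q_{+1}$ and $Q_{-1}$ can be sampled in polynomial time.
3. A polynomial-time decoder recovers $a$ from a sample of $Q_a$ with probability at least $1-\eta$. ▮

A *branching program* is an acyclic graph with a start node. Each internal node tests one input bit and has an outgoing edge for each value, and each sink is labeled with an output. Its size is its number of nodes.

**Theorem 3.3:** *From a branching program of size $s$ for $f$, one can construct an exact sensor for $f$ with error $\eta\le1/4$ in time $\mathrm{poly}(s,\log(1/\eta))$. Its depth is $O(\log s+\log\log(1/\eta))$.*

The idea is as follows. The mean of a separable variable is linear in its parents, but its higher cumulants are not. A first layer of variables spells out $f$ in fourth cumulants. A second layer samples the first, with signs that cancel all the lower cumulants.

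**Lemma 3.4:** *For every $f:\{\pm1\}^4\to\{\pm1\}$ there is an elementary network of constant size whose four outputs satisfy*
$$P(Z=z\mid u)=\tfrac1{16}\bigl(1+c\,f(u)\,z_1z_2z_3z_4\bigr),\qquad c=9\cdot2^{-41}. \tag{1}$$

**Proof:** Let $J$ be the set of triples $(v,s,\sigma)$ of vectors in $\{\pm1\}^4$ such that
$$\sigma_1\sigma_2\sigma_3\sigma_4=-f(v)\,s_1s_2s_3s_4 .$$
Thus $|J|=2^{11}$. For each triple, let $W_{v,s,\sigma}$ be an independent uniform choice among the eight values $s_j$ and $s_jv_ju_j$, for $j=1,\dots,4$. Its mean is
$$m_{v,s}=\frac14\sum_{j=1}^4s_j\,\mathbf 1[v_j=u_j].$$
Each output $Z_l$ independently chooses a uniform triple in $J$ and takes the value $\sigma_lW_{v,s,\sigma}$.

A uniform choice among $2^r$ values is a binary tree of fair choices. A value that is needed many times can be distributed by a binary tree of copies. After padding with further copies, we therefore have an elementary network.

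Fix $u$. Given $W$, the outputs are independent, with means
$$A_l=|J|^{-1}\sum_{(v,s,\sigma)\in J}\sigma_lW_{v,s,\sigma}.$$
Hence $E\prod_{l\in S}Z_l=E\prod_{l\in S}A_l$ for every $S\subseteq\{1,2,3,4\}$.

Let $\kappa_r(m)$ be the $r$-th cumulant of a $\pm1$ variable with mean $m$. Joint cumulants are multilinear and additive over independent summands. For nonempty $S$, the joint cumulant of $(A_l)_{l\in S}$ is therefore
$$|J|^{-|S|}\sum_{v,s}\kappa_{|S|}(m_{v,s})\sum_{\sigma:(v,s,\sigma)\in J}\ \prod_{l\in S}\sigma_l . \tag{2}$$
For fixed $v$ and $s$, any three coordinates of $\sigma$ run through all eight possibilities. So (2) vanishes when $S$ is a proper subset.

When $|S|=4$, the inner sum is $-8f(v)s_1s_2s_3s_4$. We have $\kappa_4(m)=-2+8m^2-6m^4$. Summing against $s_1s_2s_3s_4$ annihilates polynomials in $s$ of degree less than four, so
$$\sum_ss_1s_2s_3s_4\,\kappa_4(m_{v,s})=-6\cdot16\cdot\frac{4!}{4^4}\,\mathbf 1[v=u]=-9\cdot\mathbf 1[v=u].$$
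Thus (2) equals $72\cdot2^{-44}f(u)=cf(u)$.

A joint moment is the sum, over partitions, of products of joint cumulants. It follows that $E\prod_{l\in S}Z_l=0$ for nonempty proper $S$, and that $E[Z_1Z_2Z_3Z_4]=cf(u)$. These moments determine the law (1). ▮

To pass to more inputs we use the following published result.

**Lemma 3.5** [Ishai and Kushilevitz, 2002; Applebaum *et al.*, 2006]**:** *From a branching program for $f$, one can construct in polynomial time a function $g(u,r)$ with the following properties. Each output bit of $g$ depends on at most four bits of $(u,r)$. The value $f(u)$ can be computed from $g(u,r)$ in polynomial time, for every $u$ and $r$. For uniform $r$, the law of $g(u,r)$ depends only on $f(u)$, and it can be sampled exactly in polynomial time given $f(u)$.*

**Proof of Theorem 3.3:** Generate $r$ with fair coins inside the network. For each of the $q=\mathrm{poly}(s)$ output bits of $g$, attach $R=\lceil2c^{-2}\ln(q/\eta)\rceil$ independent copies of the network of Lemma 3.4, fed by trees of copies. This gives the stated size and depth.

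By (1), the law of the outputs given $(u,r)$ depends only on $g(u,r)$. By Lemma 3.5, their law given $u$ depends only on $f(u)$, and it can be sampled efficiently.

To decode a bit of $g$, take the majority of the $R$ products $Z_1Z_2Z_3Z_4$. By Hoeffding's inequality this fails with probability at most $e^{-Rc^2/2}\le\eta/q$. Then recover $f(u)$ from $g(u,r)$. ▮

## 4 Universality

### 4.1 Fixed sensors

**Theorem 4.1:** *Fix $k$ and $\rho$. Given a $(k,\rho)$-forgetful system $\mathcal D$, a horizon $T$ and $0<\delta<1/2$, one can construct an elementary system $\mathcal E$ that $\delta$-simulates $\mathcal D$ up to time $T$, with delay $O(\log(nT/\delta))$. The construction takes time polynomial in the description of $\mathcal D$, $T$ and $1/\delta$.*

The system $\mathcal E$ never computes the state of $\mathcal D$. It generates the seeds that would drive $\mathcal D$, together with an unrelated random vector $M^t$. Its sensors reveal the observations that $\mathcal D$ would produce, and the product of $M^t$ with the state that $\mathcal D$ would have. From the observer's point of view, $M^t$ is then that state, up to known signs.

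**Proof:** *Step 1: truncation.* Put
$$L=\left\lceil\frac{\log(3nT/\delta)}{\log(1/\rho)}\right\rceil,\qquad b=k+\lceil\log_2(3nT/\delta)\rceil .$$
Let $\xi^t$ be the seeds of time $t$, truncated to $b$ binary digits. Define $\bar X^t$ in the same way as $X^{t,L}$, but with truncated seeds. Let $\bar Y^t$ be the observation generated from $\bar X^t$ and $\xi^t$.

The probability that truncation changes the comparison of some seed with some entry of its CPD is at most $nT2^{k-b}\le\delta/3$. Also $Tn\rho^L\le\delta/3$. Hence
$$P\bigl((\bar X^t,\bar Y^t)=(X^t,Y^t)\text{ for all }t\le T\bigr)\ge1-2\delta/3. \tag{3}$$

*Step 2: sources.* At time $t$ the state of $\mathcal E$ includes the following *source* variables.

- Fresh fair coins, which form $\xi^t$ and a mask $M^t$ with one sign for each state variable of $\mathcal D$.
- Chains of copies that hold $\xi^{t-1},\dots,\xi^{t-L+1}$.
- Flags $\Phi_0,\dots,\Phi_{L-1}$, all initially $-1$. The flag $\Phi_0$ is set to $+1$ at each step, and $\Phi_j$ copies $\Phi_{j-1}$. Thus $\Phi_j^t=+1$ exactly when $t-j\ge1$.

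All other initial values in $\mathcal E$ are fixed arbitrarily. Define
$$H^t=(\bar Y^t,\ M^t\bar X^t).$$
This is a function of the sources at time $t$, and the function does not depend on $t$. To compute it, run $\mathcal D$ for $L$ steps from $x^0$, skipping the steps whose flag is $-1$.

Each coordinate of $H^t$ has a small branching program. To evaluate a variable at a given lag, test the flag, evaluate its parents one after another, and compare its seed with the selected CPD entry. This takes at most $2^k$ programs for the preceding step and at most $2^k$ comparisons of size $O(b)$. There are $L+1$ levels, including the observation. The total size is $O(bL2^{k(L+1)})$, which is polynomial in $nT/\delta$.

*Step 3: sensors.* For each coordinate of $H^t$, take an exact sensor with error $\delta/(3nT)$. Connect these sensors to the sources by trees of copies, and pad them to a common total depth $\tau=O(\log(nT/\delta))$. Make their variables state variables of $\mathcal E$, so that each layer takes one time step, and observe the last layer. Finally, pass $M$ along a chain of $\tau$ copies ending in $B$, so that $B^{t+\tau}=M^t$.

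Each source has at most one child in a chain and one child at the root of a tree. So $\mathcal E$ is elementary.

The computation that starts at time $t$ uses layer $l$ at time $t+l$. Different computations therefore use disjoint random choices. Given the whole source process, the vectors $Z^{t+\tau}$ for $t\ge1$ are independent, and the law of $Z^{t+\tau}$ is a distribution $Q_{H^t}$ determined by $H^t$. The initial observations $Z^{1:\tau}$ are independent of the sources and of all later observations.

*Step 4: encoding and decoding.* The decoder applies the sensor decoders to $Z^{t+\tau}$ and calls the result $(\hat Y^t,C^t)$. With probability at least $1-\delta/3$ it recovers $H^t$ for all $t\le T$. In that case
$$\hat Y^t=\bar Y^t,\qquad C^tB^{t+\tau}=M^t\bar X^tM^t=\bar X^t. \tag{4}$$

The encoder samples $\tilde Z^{1:\tau}$ by running $\mathcal E$. On reading $Y^t$, it draws a uniform sign vector $\tilde C^t$ and writes a sample of $Q_{(Y^t,\tilde C^t)}$.

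Given all the seeds, the vectors $M^t\bar X^t$ are independent and uniform. So if the encoder is fed $\bar Y$ in place of $Y$, the triple $(\bar X,\bar Y,\tilde Z)$ has exactly the law of $(\bar X,\bar Y,Z)$. By (3), this law is within $2\delta/3$ of the first triple in Definition 2.3. By (4), it is within $\delta/3$ of the second. ▮

Two parents and two children are the fewest for which monitoring can be hard. If every state variable of an elementary system has at most one parent, or if every one has at most one child, the unrolled network is a forest. Exact monitoring then takes polynomial time [Pearl, 1988].

### 4.2 Adaptive readings

Suppose that only some of the observations are read at each step. A *schedule* is a polynomial-time rule that chooses them from the earlier readings. It has no effect on the dynamics. Definition 2.3 and Proposition 2.4 apply as before, with $Z^t$ denoting the readings actually made.

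**Theorem 4.2:** *Fix $k$. Given any system $\mathcal D$ with at most $k$ parents per variable, a horizon $T$ and $0<\delta<1/2$, one can construct in polynomial time an elementary system and a schedule that $\delta$-simulate $\mathcal D$ up to time $T$. The system has $n\cdot\mathrm{polylog}(nT/\delta)$ variables, and the delay is $O(\log(nT/\delta))$.*

Here the observer carries the signs from one step to the next, so old seeds need not be stored. Choosing measurements to compensate for known random signs is an idea from measurement-based quantum computation [Raussendorf and Briegel, 2001].

**Proof:** Truncate the seeds to $b$ digits as before. Let $(\bar X,\bar Y)$ now be the full run of $\mathcal D$ on the truncated seeds. It agrees with $(X,Y)$ up to time $T$ except with probability $\delta/3$.

The sources at time $t$ are $\xi^t$, $M^t$ and a copy of $M^{t-1}$, where $M^0$ is the all-ones vector. Put $\bar C^t=M^t\bar X^t$, so that $\bar C^0=x^0$, and put $H^t=(\bar Y^t,\bar C^t)$.

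Each coordinate of $H^t$ depends on at most $k^2$ coordinates of $\bar X^{t-1}$, at most $k+1$ seeds, and at most one bit of $M^t$. Substitute $\bar X^{t-1}=\bar C^{t-1}M^{t-1}$. For each of the at most $2^{k^2}$ values of the relevant coordinates of $\bar C^{t-1}$, we obtain a function of the sources with a branching program of size $O(b)$.

Attach an exact sensor with error $\delta/(3nT)$ for every one of these functions, and define $\tau$ and $B$ as before. The size bound follows from Theorem 3.3.

The schedule reads nothing at times $1,\dots,\tau$. At time $t+\tau$ it reads, for each coordinate of $H^t$, only the sensor that matches the previously decoded vector $C^{t-1}$. It starts from $C^0=x^0$.

Compare this with the ideal schedule that uses $\bar C^{t-1}$. The two agree until the first decoding error. So with probability at least $1-\delta/3$ they agree throughout, and (4) holds. Under the ideal schedule, given the sources, the readings at different times are independent, with laws determined by $(\bar C^{t-1},\bar Y^t,\bar C^t)$. The vectors $\bar C^t$ for $t\ge1$ are again independent and uniform given the seeds.

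The encoder therefore draws these vectors uniformly and samples the corresponding readings. When fed $\bar Y$, it reproduces the ideal joint law exactly. The total distance is at most $2\delta/3$. ▮

## 5 Complexity of monitoring separable systems

We return to fixed sensors. Call a function $g$ from bit strings to bit strings *local* if each output bit is given by a table on at most four input bits. We say that *local functions can be inverted* if there is a randomized algorithm that, given $g$, $\delta$ and $g(u)$ for uniform $u$, finds a preimage with probability at least $1-\delta$, in time polynomial in the size of $g$ and $1/\delta$.

**Theorem 5.1:** *The following are equivalent.*

*(a) Separable systems are tractable.*

*(b) Elementary systems are tractable.*

*(c) For every $k$ and $\rho$, the $(k,\rho)$-forgetful systems are tractable.*

*(d) Local functions can be inverted.*

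Applebaum *et al.* [2006] construct local one-way functions from the standard hardness assumptions for factoring, discrete logarithms and lattices. Under any one of these assumptions, all four statements are false.

**Proof:** Clearly (a) implies (b). Theorem 4.1 and Proposition 2.4 show that (b) implies (c).

*(c) implies (d).* Let $g$ have $m$ inputs. For $0\le j<m$, consider the system whose state $u$ consists of $m$ fresh coins, and whose observations are $g(u)$ and $u_1,\dots,u_j$. It is $(4,1/2)$-forgetful. Monitoring it at time 1 with error $\delta/m$ estimates the law of $u_{j+1}$ given $g(u)$ and the earlier bits.

Sample the bits in order from these estimates. Couple this procedure with the one that uses the exact conditional laws. The probability that they first differ at any given step is at most $\delta/m$. The exact procedure always returns a preimage, so ours does with probability at least $1-\delta$.

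*(d) implies (a).* First, (d) extends to functions $G$ whose output bits are given by branching programs. Apply Lemma 3.5 to each output bit, with independent randomness. Given $G(u)$, sample the encodings and invert the resulting local function. Since decoding is always correct, a preimage of the encodings contains a preimage of $G(u)$.

Now take a separable system and put $\theta=\delta/10$. Drive each variable by two seeds, one to choose its parent and one to choose its value. Truncate the seeds to logarithmically many bits, so that the law of the trajectory changes by at most $\theta$. Write $w\in\{0,1\}^m$ for all the seed bits, and let $F(w)=(Y^{1:T},X_i^T)$.

Each bit of $F$ has a branching program of polynomial size. Indeed, the parent choices give a variable at time $t$ one ancestor at each earlier time. For $s=0,\dots,t$, find the ancestor at time $s$ by following the choices backward, and compute its value from that of the previous ancestor. This needs only a constant number of counters, values and seeds, and hence logarithmic memory.

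Let $N(z)=|F^{-1}(z)|$. The posterior in the truncated system is
$$\frac{N(y,+1)}{N(y,+1)+N(y,-1)}.$$
We estimate these counts by hashing, following Impagliazzo and Luby [1989].

For $0\le j\le m+\lceil\log_2(1/\theta)\rceil$, let $h$ be a uniform affine map from $\{0,1\}^m$ to $\{0,1\}^j$, modulo two. The function
$$G_j(w,h)=(F(w),h,h(w))$$
has branching programs of polynomial size, so it can be inverted. Let $e_j(z)$ be the inverter's failure probability given $F(w)=z$, and let $e(z)=\sum_je_j(z)$. Choose the accuracy so that $E\,e(F(w))\le\theta$.

Let $a_j(z)$ be the probability that the inverter finds a preimage of $(z,h,v)$ when $h$ and $v$ are uniform. Then
$$N(z)\bigl(1-N(z)2^{-j}-e_j(z)\bigr)\ \le\ 2^ja_j(z)\ \le\ N(z). \tag{5}$$
The upper bound holds because at most $N(z)$ values of $v$ have a preimage. For the lower bound, count those $w\in F^{-1}(z)$ that share their hash value with no other element of $F^{-1}(z)$ and on whose image the inverter succeeds. By pairwise independence, each $w$ has a collision with probability at most $N(z)2^{-j}$.

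Given $y$, estimate every $a_j(y,\pm1)$ to within $\theta^2$ by sampling, with total failure probability at most $\theta$. Put
$$\hat N(z)=\max\Bigl(0,\ \max_j\,2^j(\hat a_j(z)-\theta^2)\Bigr).$$
When the estimates are accurate, (5) gives $\hat N(z)\le N(z)$. If $N(z)>0$, choosing $j$ with $1/\theta\le2^j/N(z)<2/\theta$ also gives
$$\hat N(z)\ge N(z)\bigl(1-5\theta-e(z)\bigr).$$

Output the posterior computed from $\hat N$, or $1/2$ if both counts vanish. Because $\hat N\le N$, its error is at most the fraction of the mass that is missing:
$$1-\frac{\sum_x\hat N(y,x)}{\sum_xN(y,x)}\ \le\ 5\theta+E\bigl[e(F(w))\mid Y^{1:T}=y\bigr].$$
The expected error in the truncated system is therefore at most $7\theta$. Undoing the truncation adds at most $3\theta$, as in Proposition 2.4. ▮

This also indicates why Theorem 4.1 needs some hypothesis. Any Boolean circuit can be laid out as a system with two parents per variable. If Theorem 4.1 held for all such systems, the same argument would show that inverting local functions suffices to invert all circuits. To our knowledge that is an open problem in cryptography.

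## 6 Why noise does not help

Our sensors use exact cancellations and unobserved variables. One may ask whether monitoring becomes easy when every variable is noisy and observed, and all influences are positive and weak. We examine the simplest separable model of this kind.

**Definition 6.1:** Fix rational $\varepsilon,\lambda\in(0,1)$. The *noisy voter model* on a directed multigraph has one variable for each vertex. With probability $1-\varepsilon$ a vertex copies the tail of a uniformly chosen incoming edge, and otherwise it tosses a fair coin. A vertex with no incoming edge always tosses a coin. Every vertex has a sensor, which is *truthful* with probability $\lambda$ and otherwise reports a fair coin. ▮

The total influence on each variable is at most $1-\varepsilon$, which may be arbitrarily small. We use the following form of the sparse noisy parity assumption, which goes back to Feige [2002] and Alekhnovich [2003].

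**Assumption 6.2:** Let $u$ be uniform in $\{\pm1\}^N$. A sample consists of independent uniform indices $i,j,l$ and the label $u_iu_ju_le$, where $e=-1$ independently with probability $\eta$. For every fixed $\eta\in(0,1/2)$, circuits of polynomial size have advantage $o(1)$ in distinguishing $O(N)$ samples from samples whose labels are independent fair coins. ▮

**Theorem 6.3:** *For all $\varepsilon$ and $\lambda$ there are constants $\Delta$ and $\delta>0$ with the following property. Under Assumption 6.2, no polynomial-time algorithm monitors all noisy voter models of degree at most $\Delta$ with error $\delta$, even at time 2.*

The proof again builds sensors for parities. Many children of the same parents reveal a weighted sum of those parents, and adding a random even number hides almost everything about the sum except its parity. Some information now leaks, and we must show that the leak does not make the problem easy.

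### 6.1 The network

Put $\zeta=(1-\lambda)^2/100$ and $d=\lceil\zeta^{-2}\rceil$. Choose $\beta$, the reciprocal of an integer, with $432e^7d\beta^2\le1/2$. Put $\theta=\beta/(400d)$, and choose $\ell$ with $\lambda^\ell\le\theta$. Two further constants $K$ and $R$ are chosen below. Let $N$ be a large multiple of $1/\beta$.

Draw *rows* $0,1,\dots,dN$, each a list of nine independent uniform indices in $[N]$. The graph has the following vertices.

- For each index $i$ there are $\ell$ parentless *shares*. The product of their values at time 1 is called $u_i$.
- There is a parentless vertex whose value at time 1 is called $x$. It has a child with no other parent, whose value at time 2 is called $x'$.
- For each row there are $K$ parentless *pads* and $R$ *readers*. Each reader has two edges from each pad of its row, and one edge from each share of each index in its row, counted with multiplicity. The readers of row 0 also have an edge from the vertex of $x$.

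Delete the pads and readers of a row $a\ge1$ if one of its indices occurs in more than $162d/\zeta^2$ other positions of rows $1,\dots,dN$. By Markov's inequality, a given row is deleted with probability at most $\zeta^2/2$. The remaining graph has $O(N)$ vertices, and its degree is bounded by a constant $\Delta$.

The only observations that matter are those of parentless vertices at time 1 and those of the other vertices at time 2. The rest are independent of these and of $x$, and are easy to sample.

Let $p_a$ be the product of $u_i$ over row $a$, multiplied by $x$ if $a=0$. The *report* of a row consists of the relevant observations of its pads and readers.

**Lemma 6.4:** *The constants $K$ and $R$, and a constant $\eta\in(0,1/2)$, can be chosen so that the following hold.*

1. *The value $p_a$ can be guessed from the report of row $a$ with error probability at most $\zeta^2/2$.*
2. *Given the shares and $x$, the reports can be generated as follows. Each row is independently declared open with probability $\theta$. The report of an open row is a randomized function of its shares (and of $x$, for row 0). The report of any other row is a randomized function of $p_ae_a$, where the $e_a$ are independent and equal $-1$ with probability $\eta$.*

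**Proof:** Consider the edges into a reader that do not come from pads, and suppose that $s$ of them have tail $-1$. Then $s\le9\ell+1$ and $p_a=(-1)^s$. Let $Q_s$ be the law of the report.

Condition on which pad sensors are truthful and on all the pad observations. Suppose that $K'$ pad sensors are not truthful. The readers then depend on $s$ only through $s+2\,\mathrm{Bin}(K',1/2)$. The distance between this binomial distribution and its shift by one is at most $(K'+1)^{-1/2}$. Since $K'$ has law $\mathrm{Bin}(K,1-\lambda)$, the distance between $Q_s$ and $Q_{s+2}$ tends to zero as $K$ grows, uniformly in $R$.

Choose $K$ so that, for each parity of $s$, the pointwise minimum of the laws $Q_s$ has mass at least $1-\theta$. Let $G_p$ be this minimum, normalized, where $p=(-1)^s$. Then
$$Q_s=(1-\theta)G_p+\theta Q_s'$$
for some distribution $Q_s'$.

Given the state at time 1, the observations of the readers are independent. Their common mean is an injective affine function of the number of incoming edges with tail $-1$, and that number has the parity of $s$. A sufficiently large $R$ therefore gives the first claim.

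The sensors are noisy, so $G_{+1}$ and $G_{-1}$ have full support. For small enough $\eta$,
$$G_p'=\frac{(1-\eta)G_p-\eta G_{-p}}{1-2\eta}$$
is a distribution, and $G_p=(1-\eta)G_p'+\eta G_{-p}'$. This gives the second claim. Row 0 has its own laws, and we choose constants that work for both kinds of row. ▮

### 6.2 Exact and efficient inference

In the next two lemmas, probabilities include the choice of the graph.

**Lemma 6.5:** *For large $N$, the value $x$ can be guessed with error probability at most $5\zeta$ from the graph and the reports.*

**Proof:** Guess each $p_a$ as in Lemma 6.4, making an arbitrary guess for deleted rows. Each guess is wrong with probability at most $\zeta^2$. So with probability at least $1-\zeta$, at most a fraction $\zeta$ of the guesses for rows $1,\dots,dN$ are wrong.

Let $u'$ be an assignment that disagrees with as few of these guesses as possible. On the event just described, $uu'$ has product $-1$ on at most a fraction $2\zeta$ of these rows.

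For $w\in\{\pm1\}^N$, let $\pi(w)$ be the probability that $w$ has product $-1$ on a random row. By Hoeffding's inequality, except with probability $2^Ne^{-2\zeta^2dN}=o(1)$, every $w$ has product $-1$ on at least a fraction $\pi(w)-\zeta$ of rows $1,\dots,dN$. When both events hold, $\pi(uu')\le3\zeta$.

Row 0 is independent of $(u,u')$. Multiply the guess for $p_0$ by the product of $u'$ over row 0. The result differs from $x$ with probability at most $\zeta+o(1)+3\zeta+\zeta^2/2\le5\zeta$. ▮

**Lemma 6.6:** *Under Assumption 6.2, every polynomial-time algorithm that guesses $x$ from the graph and all the observations errs with probability at least $(1-\lambda)^2/4$, for large $N$.*

**Proof:** Generate reports for all the rows as in Lemma 6.4, and discard those of deleted rows afterward.

*Containing the leak.* Let $F_0$ consist of the indices that occur in an open row and those all of whose share sensors are truthful. Its expected size is at most
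$$\theta N+9\theta(dN+1)\le\beta N/20 .$$
So $|F_0|\le\beta N$ with probability at least $19/20$.

Start from $F_0$. As long as some row has between one and five positions whose indices lie outside the current set, add the indices of the first such row. Call the final set $F$. Every row either lies inside $F$ or has at least six positions outside it.

The probability that some set of $6\beta N$ indices contains $\beta N$ whole rows is at most
$$\binom N{6\beta N}\binom{dN+1}{\beta N}(6\beta)^{9\beta N}\le(432e^7d\beta^2)^{\beta N}=o(1).$$
Suppose that there is no such set and that $|F_0|\le\beta N$. Each step absorbs a new row and adds at most five indices, so the procedure stops in fewer than $\beta N$ steps. Hence $|F|\le6\beta N\le N/2$, and $F$ contains fewer than $\beta N$ rows.

Call the outcome *good* if $|F|\le N/2$ and row 0 does not lie inside $F$. The set $F$ is the smallest superset of $F_0$ at which the procedure can stop, so it does not depend on the order of the rows. By symmetry among the rows, the outcome is good with probability at least $19/20-o(1)-\beta\ge3/4$.

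*Reduction to noisy parities.* Condition on which rows are open, which share sensors are truthful, the set $F$, and the positions and values of all indices in $F$. Suppose that these data are good. The remaining positions hold independent uniform indices in $[N]\setminus F$. This is because replacing them by other indices outside $F$ changes neither $F_0$ nor any step of the procedure.

For each row $a$ not inside $F$, suppose we are given its six to nine indices outside $F$, and the label $e_a\prod u_i$, with the product taken over those positions. We can then generate the graph, $x$ and all the observations with the correct conditional law, as follows.

1. Draw $x$, $x'$, the shares of the indices in $F$, and their observations.
2. Generate the reports of the rows inside $F$ directly. These include all the open rows.
3. For every other row, multiply its label by the known factors to obtain $p_ae_a$, and generate its report.
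4. Use fair coins for the share observations of each index $i\notin F$. This is correct because at least one of its share sensors is not truthful, so these observations are uniform and independent of $u_i$.

The labeled rows can be built from $O(N)$ samples of Assumption 6.2, with dimension $N-|F|\ge N/2$ and noise rate $\eta/4$. Take two samples with the same first index, drop that index, and multiply their labels. This gives a sample with four independent uniform indices. In any collection of samples, all but at most $N$ can be paired in this way, looking only at first indices.

Now concatenate disjoint samples and multiply their labels, using
$$6=3+3,\qquad7=3+4,\qquad8=4+4,\qquad9=3+3+3 .$$
Each row uses at most four original samples, so its noise rate is at most $\eta$. Independent extra flips bring the rate up to exactly $\eta$.

If the original labels are fair coins, so are the labels of the rows. The label of row 0 then hides $x$ completely, and $x$ affects only its own observation and that of $x'$. With probability $(1-\lambda)^2$ neither of these sensors is truthful. So every algorithm errs with probability at least $(1-\lambda)^2/2$.

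With genuine labels, the error must therefore be at least $(1-\lambda)^2/2-o(1)$, uniformly over good data. Otherwise, a circuit with the offending data built in could run the algorithm, compare its guess with $x$, and contradict Assumption 6.2. Multiplying by $3/4$ proves the lemma. ▮

**Proof of Theorem 6.3:** Let $y$ be the observation of $x'$. Let $m$ be the conditional mean of $x$ given the graph and all the other observations. The best guess of $x$ from this information errs with probability $(1-E|m|)/2$. So Lemma 6.5 gives
$$E|m-x|=1-E[m^2]\le2(1-E|m|)\le20\zeta .$$

By Bayes' rule, the mean of $x'$ given all the observations is
$$\frac{(1-\varepsilon)m+\lambda y}{1+\lambda y(1-\varepsilon)m}.$$
As a function of $m\in[-1,1]$, this has derivative at least $(1-\varepsilon)(1-\lambda^2)/4$. Put $\delta=\zeta(1-\varepsilon)(1-\lambda^2)/8$.

An algorithm that monitors with error $\delta$ estimates this mean with expected error at most $2\delta$. Clip its estimate to the range of the function, and invert the function. This gives $\hat m$ with $E|\hat m-m|\le\zeta$. The sign of $\hat m$ differs from $x$ with probability at most
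$$E|\hat m-x|\le21\zeta<(1-\lambda)^2/4,$$
contradicting Lemma 6.6. ▮

The degree $\Delta$ grows as the interaction weakens. So there is no conflict with guarantees that require weak interaction relative to the degree, such as that of Rebeschini and van Handel [2015a]. Under Assumption 6.2, the theorem shows that separability cannot replace that requirement.

## 7 Conclusion

Separability makes prediction linear, but monitoring remains as general as it is for arbitrary rapidly forgetting systems. Two layers of random copying can measure any local function, and conditioning on those measurements performs the computation that the dynamics cannot. The complexity of monitoring separable systems on their own observations is exactly that of inverting local functions.

Our systems are large and carefully designed, so these results are consistent with the good behavior reported for small random models. They show that an explanation of that behavior must use something beyond separability. All our constructions read the same variables many times, which points to the total influence leaving a variable as the quantity to control. It remains open whether the size in Theorem 4.1 can be made nearly linear, and whether Theorem 6.3 follows from the existence of local one-way functions alone.

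## References

[Alekhnovich, 2003] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[Applebaum *et al.*, 2006] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM Journal on Computing*, 36(4), 2006.

[Asavathiratham, 2000] C. Asavathiratham. *The Influence Model: A Tractable Representation for the Dynamics of Networked Markov Chains*. PhD thesis, MIT, 2000.

[Asavathiratham, 2006] C. Asavathiratham. Linear algebra approach to separable Bayesian networks. In *UAI*, 2006. arXiv:1206.6827.

[Bitansky *et al.*, 2025] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive, 2025/1442.

[Boyen and Koller, 1998] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *UAI*, 1998.

[Dagum and Luby, 1993] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60(1), 1993.

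[Feige, 2002] U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

[Halevi *et al.*, 2023] S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin. Additive randomized encodings and their applications. In *CRYPTO*, 2023.

[Impagliazzo and Luby, 1989] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *FOCS*, 1989.

[Ishai and Kushilevitz, 2002] Y. Ishai and E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. In *ICALP*, 2002.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Pfeffer, 2001] A. Pfeffer. Sufficiency, separability and temporal probabilistic models. In *UAI*, 2001. arXiv:1301.2301.

[Pfeffer, 2006] A. Pfeffer. Approximate separability for weak interaction in dynamic systems. In *UAI*, 2006. arXiv:1206.6846.

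[Raussendorf and Briegel, 2001] R. Raussendorf and H. J. Briegel. A one-way quantum computer. *Physical Review Letters*, 86, 2001.

[Rebeschini and van Handel, 2015a] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25(5), 2015.

[Rebeschini and van Handel, 2015b] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electronic Journal of Probability*, 20, 2015.
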